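# A Short Proof of the Linear-to-Convex Reduction in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pedramfar and Aggarwal showed that, against fully adaptive adversaries, a semi-bandit algorithm has no more regret on $\mu$-strongly convex losses than on their quadratic lower models. This holds in expectation and with high probability, and both comparisons are equalities when the class contains those models. We derive all four assertions from one chain of two inequalities, whose middle term depends only on the vectors that the adversary returns. The ingredients are classical, and the simplification lies in how they are assembled. The same chain converts full-information algorithms to semi-bandit ones. We also show that, for non-constant smooth losses, the conclusion of the theorem implies the one analytic inequality used to prove it.

## 1 Introduction

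In online convex optimization, an agent picks a point in each of $T$ rounds and an adversary answers with a convex loss. The agent is then charged for doing worse than a comparator chosen in hindsight [10, 12]. Under semi-bandit feedback, it learns only one subgradient of each loss, taken at the point it played.

The main theorem of Pedramfar and Aggarwal [5, Theorem 2] says that, for such an agent, linear losses are the hardest convex losses and quadratic losses are the hardest strongly convex ones. It allows randomized agents, adversaries that see the current action, any compact set of comparators and any interval of rounds. In this paper we give a shorter proof in the same generality. Our results are as follows.

**(i)** Theorem 1 contains the theorem of [5]. The original proof pairs each adversary with a second one and argues that the two games produce the same actions. It then treats four claims in turn: the inequality in expectation, the inequality with high probability, and the reverse of each. We describe the game by the adversary's *reply rule*, which keeps the returned vectors and forgets the losses. The actions depend on the adversary only through this rule, and a single chain of inequalities gives all four claims. In the case of equality, the chain also gives a formula for the regret.

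The known proof is already elementary, so the gain is modest. We use the same classical inequality and the same quadratic losses, and we claim no new mechanism. What we shorten is the passage from that inequality to the full theorem. The whole argument is in Appendices A and B, and it uses no outside result.

**(ii)** Theorem 2 obtains the conversion from full-information to semi-bandit feedback [5, Theorem 3] from the same chain.

**(iii)** Theorem 3 is a converse. If the regret comparison holds for a non-constant smooth loss, then that loss satisfies the classical inequality. In this sense the only analytic ingredient of the proof cannot be weakened. We are not aware of an earlier statement of this converse.

**Related works:** Zinkevich [12] analyzed online gradient descent by replacing each loss with its tangent. Expositions of this device appear in [2, Section 2.5], [10, Section 2.4] and [4, Section 2.1], and the quadratic lower bound underlies the logarithmic regret bound of [3]. Abernethy, Bartlett, Rakhlin and Tewari [1] showed that linear and quadratic losses determine the min-max values of the corresponding games. Reductions for arbitrary linear learners appear in [8] and [11, Lemma 63]. The closest argument to ours is [5, Appendix B], from which we take the quadratic adversary. That reduction was extended to linearizable functions in [6], and the extension is applied in [7]. Comparing random variables through non-decreasing test functions is standard [9]. The agent in our converse is a trigger strategy, as in the theory of repeated games.

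## 2 Background and Notations

Throughout, $\mathcal K\subseteq\mathbb R^d$ is convex and $\mu\ge0$. A *function class* is a set of continuous real functions on $\mathcal K$. A function $f$ is *$\mu$-strongly convex* if, for all $x,y\in\mathcal K$ and $\lambda\in[0,1]$,
$$
f(x+\lambda(y-x))\le(1-\lambda)f(x)+\lambda f(y)-\tfrac\mu2\lambda(1-\lambda)\|y-x\|^2 .
$$
The case $\mu=0$ is ordinary convexity.

For $x\in\mathcal K$ and $o\in\mathbb R^d$, put
$$
q_{x,o}(y):=\langle o,y-x\rangle+\tfrac\mu2\|y-x\|^2 .
$$
This function is $\mu$-strongly convex and satisfies
$$
q_{x,o}(x)=0,\qquad \nabla q_{x,o}(x)=o. \tag{1}
$$
We write $o\in\partial f(x)$, and call $o$ a *subgradient*, when $f(y)-f(x)\ge\langle o,y-x\rangle$ for every $y\in\mathcal K$. We call it a *$\mu$-subgradient* when $f(y)-f(x)\ge q_{x,o}(y)$ for every $y\in\mathcal K$.

## 3 Problem Setup

We use the model of [5]. A *semi-bandit agent* $\mathcal A$ draws a random seed $\omega$ and chooses each action from the seed and the earlier actions and observations.

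A *realized adversary* $\mathcal B$ over a class $\mathbf F$ assigns to each $(x_1,\dots,x_t)\in\mathcal K^t$, for $t\le T$, a loss $f_t\in\mathbf F$ and a deterministic oracle $\mathcal Q_t$. The oracle satisfies $\mathcal Q_t(y)\in\partial f_t(y)$ for all $y\in\mathcal K$. We write $\operatorname{Adv}(\mathbf F)$ for the set of these adversaries, which is denoted $\operatorname{Adv}^{\mathrm f}_1(\mathbf F)$ in [5].

A *reply rule* is a sequence $g$ of maps $g_t:\mathcal K^t\to\mathbb R^d$. Given $\mathcal A$ and $\omega$, it determines a *play* by
$$
x_t=\mathcal A_t(\omega,x_1,o_1,\dots,x_{t-1},o_{t-1}),\qquad o_t=g_t(x_1,\dots,x_t). \tag{2}
$$
The reply rule of $\mathcal B$ is $g_t(x_1,\dots,x_t):=\mathcal Q_t(x_t)$. By the definition of semi-bandit feedback, the game between $\mathcal A$ and $\mathcal B$ is the play (2) for this rule.

Fix a nonempty compact set $\mathcal U\subseteq\mathcal K^T$ and integers $1\le a\le b\le T$. The realized regret and the worst-case expected regret are
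$$
r^{\mathcal A}_{\mathcal B}(\omega):=\max_{u\in\mathcal U}\sum_{t=a}^b\bigl(f_t(x_t)-f_t(u_t)\bigr),
\qquad
\mathcal R^{\mathcal A}_{\operatorname{Adv}}:=\sup_{\mathcal B\in\operatorname{Adv}}\mathbb E\,r^{\mathcal A}_{\mathcal B}.
$$
Static regret uses the constant sequences as $\mathcal U$, and dynamic regret uses a single sequence. Adaptive regret is the maximum of the static regret over the intervals $[a,b]$.

A function $h:[0,1]\to[0,\infty)$ is a *high probability regret bound* if
$$
\sup_{\mathcal B\in\operatorname{Adv}}\mathbb P\bigl(r^{\mathcal A}_{\mathcal B}>h(\delta)\bigr)\le\delta
\qquad\text{for all }\delta\in[0,1]. \tag{3}
$$
The pointwise infimum of these bounds is denoted $\overline{\mathcal R}^{\mathcal A}_{\operatorname{Adv}}$, with $\inf\emptyset=+\infty$.

Agents, reply rules and the maps $(x_1,\dots,x_t,y)\mapsto(f_t(y),\mathcal Q_t(y))$ are understood to be measurable, and our constructions preserve this. We set $\mathbb EZ=+\infty$ whenever $\mathbb EZ^+=\infty$, so expectation is always defined and monotone.

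## 4 Re-statement of Previous Result: Subgradients to $\mu$-subgradients

The oracle is only required to return a subgradient. For $\mu>0$ we therefore need the following textbook fact, which the proof in [5] uses implicitly.

**Lemma 1.** *If $f$ is $\mu$-strongly convex and $o\in\partial f(x)$, then*
$$
f(x)-f(y)\le-q_{x,o}(y)\qquad\text{for all }y\in\mathcal K. \tag{4}
$$
*In other words, every subgradient of $f$ is a $\mu$-subgradient.*

The proof is in Appendix A.

## 5 Linear to convex through reply rules

We first recall the class of lower models from [5] and then define the middle term of the chain.

**Definition 1.** The *$\mu$-quadratization* $\mathbf F_\mu$ of $\mathbf F$ consists of the functions $q_{x,o}$ for which $o$ is a $\mu$-subgradient at $x\in\mathcal K$ of some $f\in\mathbf F$. The class $\mathbf F$ is *closed under $\mu$-quadratization* if $\mathbf F_\mu\subseteq\mathbf F$.

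**Definition 2.** Let $G(\mathbf F)$ be the set of reply rules that satisfy $g_t(x_1,\dots,x_t)\in\bigcup_{f\in\mathbf F}\partial f(x_t)$ for all arguments. Along the play (2) of a reply rule $g$, put
$$
S^{\mathcal A}_g(\omega):=\max_{u\in\mathcal U}\sum_{t=a}^b-q_{x_t,o_t}(u_t).
$$

**Theorem 1.** *Let $\mathbf F$ be a class of $\mu$-strongly convex functions on $\mathcal K$, and let $\mathcal A$ be a semi-bandit agent. For every non-decreasing $\varphi:\mathbb R\to\mathbb R$,*
$$
\sup_{\mathcal B\in\operatorname{Adv}(\mathbf F)}\mathbb E\,\varphi(r^{\mathcal A}_{\mathcal B})
\;\le\;
\sup_{g\in G(\mathbf F)}\mathbb E\,\varphi(S^{\mathcal A}_g)
\;\le\;
\sup_{\mathcal B\in\operatorname{Adv}(\mathbf F_\mu)}\mathbb E\,\varphi(r^{\mathcal A}_{\mathcal B}). \tag{5}
$$
*In particular,*
$$
\mathcal R^{\mathcal A}_{\operatorname{Adv}(\mathbf F)}\le\mathcal R^{\mathcal A}_{\operatorname{Adv}(\mathbf F_\mu)},
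\qquad
\overline{\mathcal R}^{\mathcal A}_{\operatorname{Adv}(\mathbf F)}\le\overline{\mathcal R}^{\mathcal A}_{\operatorname{Adv}(\mathbf F_\mu)}. \tag{6}
$$
*If $\mathbf F$ is closed under $\mu$-quadratization, then equality holds throughout (5) and (6).*

The proof is in Appendix B. Statement (6), together with its equality case, is Theorem 2 of [5]. Taking $\varphi(z)=z$ in (5) also gives the following formula.

**Corollary 1.** *Under the hypotheses of Theorem 1, if $\mathbf F$ is closed under $\mu$-quadratization, then*
$$
\mathcal R^{\mathcal A}_{\operatorname{Adv}(\mathbf F)}=\sup_{g\in G(\mathbf F)}\mathbb E\,S^{\mathcal A}_g .
$$
*Thus the regret depends on $\mathbf F$ only through the sets $\bigcup_{f\in\mathbf F}\partial f(x)$.*

**Remark 1.** Deterministic oracles matter for the high probability statement. Its analogue for stochastic oracles, the second inequality of [5, Theorem 5], fails as stated. There the regret is averaged over the oracle noise before the quantile in $\omega$ is taken.

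Take $\mathcal K=[0,1]$, $\mu=0$, $T=2$, $[a,b]=[1,2]$ and $\mathcal U=\{(0,0)\}$, and let $\omega$ be a fair sign. The agent plays $x_1=0$. It then plays $x_2=1$ if $o_1=\omega$, and $x_2=0$ otherwise. Against any deterministic oracle, its regret is zero with probability at least $1/2$. Now let $f_1=0$ with an oracle returning an independent fair sign, and let $f_2(y)=y$. The averaged regret is $1/2$ for both values of $\omega$. At $\delta=1/2$ the claimed inequality therefore reads $1/2\le0$. The example does not affect the inequality in expectation.

## 6 Full information feedback to semi-bandit feedback

A *full-information* first order agent $\mathcal A$ may query $\mathcal Q_t$ at several adaptively chosen points after playing $x_t$. Its regret is defined by the formulas of Section 3.

The meta-algorithm $\mathtt{FTS}$ of [5] turns it into a semi-bandit agent. That agent plays the action $x_t$ of $\mathcal A$, observes $o_t$, and answers each query $y$ of $\mathcal A$ with $\nabla q_{x_t,o_t}(y)$.

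**Theorem 2** (cf. [5, Theorem 3]). *Let $\mathbf F$ be a class of $\mu$-strongly convex functions, let $\mathcal A$ be a full-information first order agent, and put $\mathcal A'=\mathtt{FTS}(\mathcal A)$. Then*
$$
\mathcal R^{\mathcal A'}_{\operatorname{Adv}(\mathbf F)}\le\mathcal R^{\mathcal A}_{\operatorname{Adv}(\mathbf F_\mu)},
\qquad
\overline{\mathcal R}^{\mathcal A'}_{\operatorname{Adv}(\mathbf F)}\le\overline{\mathcal R}^{\mathcal A}_{\operatorname{Adv}(\mathbf F_\mu)}.
$$
*If $\mathbf F$ is closed under $\mu$-quadratization, then $\mathbf F_\mu$ may be replaced by $\mathbf F$.*

The proof is in Appendix C.

## 7 Regret comparison to convexity

The proof of Theorem 1 uses strong convexity of the losses only through (4). One may ask whether a weaker property would suffice. For non-constant smooth losses it would not.

Let $\mathcal B_f$ be the adversary that plays $f$ with the oracle $\nabla f$ in every round. Its play and regret are defined as in Section 3, even when $f$ is not convex.

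**Theorem 3.** *Let $\mathcal K$ be compact and convex. Let $f$ be continuously differentiable near $\mathcal K$ and non-constant on $\mathcal K$, and put $\mathbf H=\{q_{z,\nabla f(z)}:z\in\mathcal K\}$. Suppose that*
$$
\mathcal R^{\mathcal A}_{\{\mathcal B_f\}}\le\mathcal R^{\mathcal A}_{\operatorname{Adv}(\mathbf H)}
$$
*on the interval $[1,T]$, for every horizon $T$, every singleton $\mathcal U$ and every deterministic semi-bandit agent $\mathcal A$. Then (4) holds for every $x\in\mathcal K$ with $o=\nabla f(x)$.*

The proof is in Appendix D.

**Remark 2.** Constant functions must be excluded when $\mu>0$ and $\mathcal K$ has more than one point. They violate (4), yet they satisfy the comparison, because the losses $\frac\mu2\|\cdot-u_t\|^2\in\mathbf H$ force non-negative regret.

## 8 Applications

**Bounded subgradients and min-max regret:** At a boundary point, even a Lipschitz loss has arbitrarily long subgradients, so it is useful to bound the oracle itself. Let $\mu=0$, and let $\operatorname{Cvx}_M$ consist of the adversaries with convex losses and oracles bounded in norm by $M$. Let $\operatorname{Lin}_M\subseteq\operatorname{Cvx}_M$ consist of those that use affine losses and their gradients.

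Appendix B applies unchanged to this pair when $G(\mathbf F)$ is replaced by the set of reply rules bounded by $M$. Every semi-bandit agent therefore has the same regret against $\operatorname{Cvx}_M$ and $\operatorname{Lin}_M$. Taking the infimum over agents gives the semi-bandit form of the min-max identity in [1].

**Other statistics of the regret:** The choices $\varphi(z)=e^{\lambda z}$ and $\varphi(z)=\max(z,0)^p$, with $\lambda,p>0$, transfer moment bounds from $\mathbf F_\mu$ to $\mathbf F$ without loss.

## 9 Conclusions

A semi-bandit agent sees an adversary only through its reply rule, and for a given rule the quadratic losses produce the largest regret. Written as the chain (5), this observation gives every part of the linear-to-convex theorem at once. Theorem 3 shows that, for non-constant smooth losses, the inequality behind it is also necessary.

## A Proof of Lemma 1

For $0<\lambda\le1$, the subgradient inequality and strong convexity give
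$$
\langle o,y-x\rangle\le\frac{f(x+\lambda(y-x))-f(x)}{\lambda}\le f(y)-f(x)-\tfrac\mu2(1-\lambda)\|y-x\|^2 .
$$
Let $\lambda\downarrow0$. ∎

## B Proof of Theorem 1

The reply rule $g$ of any $\mathcal B\in\operatorname{Adv}(\mathbf F)$ lies in $G(\mathbf F)$, and (4), applied term by term, gives $r^{\mathcal A}_{\mathcal B}\le S^{\mathcal A}_g$ at every $\omega$. This proves the first inequality in (5).

Given $g\in G(\mathbf F)$, let $\mathcal B^g$ answer $(x_1,\dots,x_t)$ with the loss $q_{x_t,\,g_t(x_1,\dots,x_t)}$ and its gradient oracle. This loss lies in $\mathbf F_\mu$ by Lemma 1. By (1), $\mathcal B^g$ has reply rule $g$ and realized regret $S^{\mathcal A}_g$. This proves the second inequality.

If $\mathbf F_\mu\subseteq\mathbf F$, the last supremum in (5) is at most the first, so all three agree. Finally, (6) and its equality case follow by taking $\varphi(z)=z$ for the regret and $\varphi=\mathbf 1_{(h(\delta),\infty)}$ for condition (3). ∎

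## C Proof of Theorem 2

The agent $\mathcal A'$ is semi-bandit, so the first inequality in (5) applies to it. Under a reply rule $g\in G(\mathbf F)$, the answers that $\mathcal A'$ passes to $\mathcal A$ are exactly the values of the oracle of $\mathcal B^g$. The copy of $\mathcal A$ inside $\mathcal A'$ is therefore playing against $\mathcal B^g$, and (1) gives $S^{\mathcal A'}_g=r^{\mathcal A}_{\mathcal B^g}$.

Hence (5) holds with $\mathcal A'$ in its first two terms and $\mathcal A$ in the last. Choose $\varphi$ as in Appendix B. Under closure, the last claim follows from $\operatorname{Adv}(\mathbf F_\mu)\subseteq\operatorname{Adv}(\mathbf F)$. ∎

## D Proof of Theorem 3

Put $D(x,y)=f(x)-f(y)$ and $\Delta(x,y)=-q_{x,\nabla f(x)}(y)$. We must show that $D\le\Delta$. By compactness,
$$
C:=\sup\{q(x)-q(y):q\in\mathbf H,\ x,y\in\mathcal K\}
$$
is finite and non-negative.

**A test agent:** Fix pairs $(z_t,u_t)\in\mathcal K^2$ for $t\le T$, and let $\mathcal U=\{(u_1,\dots,u_T)\}$. In round $t$ the agent plays $z_t$ if $o_s=\nabla f(z_s)$ for all $s<t$, and it plays $u_t$ otherwise. Its regret against $\mathcal B_f$ is $\sum_tD(z_t,u_t)$.

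Against an adversary over $\mathbf H$, let $k$ be the number of initial rounds in which $o_t=\nabla f(z_t)$. Each round $t\le k$ contributes at most $\Delta(z_t,u_t)$ to the regret, by Lemma 1 applied to the loss of that round. Round $k+1$, if it exists, contributes at most $C$, and later rounds contribute zero. The hypothesis therefore gives
$$
\sum_{t=1}^TD(z_t,u_t)\le C+\max_{0\le k\le T}\sum_{t=1}^k\Delta(z_t,u_t). \tag{7}
$$

**The case $\Delta(x,y)\ge0$:** Apply (7) to $n$ copies of $(x,y)$ to get $nD(x,y)\le C+n\Delta(x,y)$. Divide by $n$ and let $n\to\infty$.

**The case $\Delta(x,y)<0$:** Choose $p,w\in\mathcal K$ with $f(p)>f(w)$. The mean value theorem gives a point $z$ strictly between them with $c:=\langle\nabla f(z),z-w\rangle>0$. Put $w_\lambda=z+\lambda(w-z)$. As $\lambda\downarrow0$, both $D(z,w_\lambda)/\lambda$ and $\Delta(z,w_\lambda)/\lambda$ tend to $c$.

Fix $\lambda\in(0,1]$ small enough that $\Delta(z,w_\lambda)>0$. Apply (7) to $n$ copies of $(x,y)$ followed by $\lfloor n|\Delta(x,y)|/\Delta(z,w_\lambda)\rfloor$ copies of $(z,w_\lambda)$. Every partial sum on the right of (7) is at most zero. Dividing by $n$ and letting $n\to\infty$ yields
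$$
D(x,y)+|\Delta(x,y)|\,\frac{D(z,w_\lambda)}{\Delta(z,w_\lambda)}\le0 .
$$
The ratio tends to $1$ as $\lambda\downarrow0$, so $D(x,y)\le\Delta(x,y)$. ∎
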